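# Learning Maximum-Effect Subgroups below the Supervised Rate Is Computationally Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a partition-based model, finding the subgroup with the largest treatment effect reduces to learning the partition by supervised methods (Yang et al. 2025). The partition may have many cells, however, while the subgroup has a one-bit description. We ask whether a method aimed directly at the subgroup can then detect effects too weak for the supervised route.

Statistically it can, but computationally it cannot. We study $n$ observations from $2k$ sites, each split by at most $r$ unknown rules, where the maximum-effect subgroup is one of two known halves of the population. Up to logarithms and factors polynomial in the number of features, an efficient supervised method finds the better half at effect gap $\sqrt{k/n}$. Exhaustive causal adjustment needs only $n^{-1/2}+k/n$. We prove that no polynomial-time method improves on the supervised rate, even for $r=1$, unless decision trees are PAC learnable by polynomial-size circuits. If the effect is exactly constant on each half, the improvement is at most a factor $k^{1/(2r+2)}$.

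## Introduction

Causal subgroup discovery looks for an interpretable part of a population that responds especially well to a treatment. Most methods search for it with criteria built from estimated effects (Su et al. 2009; Athey and Imbens 2016). Yang et al. (2025) questioned the need for such criteria. They showed that if the outcome depends on the features only through a partition, then some cell has the maximum effect. It therefore suffices to learn the partition by regression or classification.

In this paper we ask what that reduction costs. Many splits predict the outcome without changing the effect of the treatment. Consider a study in which every hospital has its own risk groups, but a drug works in only one of two regions. The supervised approach fits all the risk groups in order to name one region. *Can the maximum-effect subgroup be found from a weaker signal than this requires?*

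There are two reasons to expect so. The first is that in a randomized trial, a difference in means compares the regions at rate $n^{-1/2}$, however many cells there are. The second is that in observational data, residual balancing replaces the regression error by its square, with no model for the treatment assignment (Athey, Imbens, and Wager 2018; Gu et al. 2026).

We show that efficient algorithms cannot obtain this second gain, assuming that decision trees are hard to learn. Theorem 1 shows that the supervised rate has the optimal exponent among polynomial-time methods. Theorem 2, our main result, shows that a polynomial gap survives under a very favorable promise: the effect is a known constant on one half of the population and zero on the other. Both results hold with no hidden confounders, with propensities in $[1/4,3/4]$, and for an outcome model that is itself efficiently learnable.

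The idea is to let the treatment depend on a decision tree $F$ that is hard to learn. To an efficient method, a small multiple of $F$ in the outcome then looks like a constant treatment effect. Such an outcome has too many cells to belong to the model, but we show that a random outcome with only $r$ rules can imitate it.

Our contribution is these lower bounds. They are worst-case statements about all efficient methods, and we make no claim about the empirical performance of any particular one.

## Related Work

Earlier work bearing on our question falls into three groups.

The first concerns statistical rates. Residual balancing was developed by Athey, Imbens, and Wager (2018) and Hirshberg and Wager (2021). The closest result is that of Gu et al. (2026), extended by Gu (2026). For a constant effect, a correctly specified outcome class with regression error $\delta$, and a propensity that cannot be estimated, they obtain the optimal rate $n^{-1/2}+\delta^2$. Their estimator solves an adversarial program over the outcome class. Theorem 2 shows that, in our model, no efficient estimator attains the corresponding rate.

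The second concerns the hardness of specific optimization problems. Examples are the best coarsened weighting estimator (Kalavasis, Mehrotra, and Zampetakis 2024) and the best union of cells under a support constraint (Yang et al. 2026). Such results leave open whether a different algorithm attains the statistical goal.

The third relates distribution shift and balance to computational learning. Kalai and Kanade (2021) characterize prediction with abstention under arbitrary covariate shift. Casacuberta et al. (2026) prove an equivalence between multiaccurate prediction and agnostic learning. In these problems the algorithm must produce a function with a strong guarantee. Our algorithm may use the outcomes in any way and produces a single bit.

Our proofs borrow several ideas. Turning a distinguisher into a learner by a hybrid argument and boosting follows Vadhan (2017) and Kothari and Livni (2018). Absorbing leaked information by Cauchy–Schwarz resembles an argument of Dodis and Yu (2013). Aligning perturbations of the propensity and the outcome goes back to Robins et al. (2009), and moment-matching priors to Lepski, Nemirovski, and Spokoiny (1999).

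## Theory

We first state the hardness assumption and the model. We then show how a method that selects a subgroup can be turned into a learner of decision trees. Finally, we apply this reduction to two constructions.

### Preliminaries

**Rules and trees.** Features are binary, $X\in\{0,1\}^d$. The treatment $T$ and the outcome $Y$ take values in $\{\pm1\}$. A *literal* is a condition $x_i=0$ or $x_i=1$, and a *rule* is a conjunction of literals. We identify a rule with the set it defines, which may be empty, and with its indicator. The leaves of a decision tree are disjoint rules that cover the cube. Throughout, $r\ge1$ is fixed, $d\ge\max\{r,2\}$, and $c_r,C_r$ denote positive constants depending only on $r$.

**Learning trees.** A *task* is a pair $(D,F)$, where $D$ is a distribution on $\{0,1\}^d$ and $F$ is a $\pm1$-valued decision tree with at most $d$ leaves. We write $\langle F,g\rangle=E_{X\sim D}[F(X)g(X)]$. A PAC learner receives independent examples $(X,F(X))$. For every task it must output, with probability at least $2/3$, an efficiently computable hypothesis with error at most $\varepsilon$.

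**Assumption 1.** *No PAC learner runs in time $\mathrm{poly}(d,1/\varepsilon)$, even when given $\mathrm{poly}(d)$ bits of advice that depend only on $d$.*

This is the non-uniform version of the standard conjecture that decision trees are hard to learn. The classical algorithm takes time $d^{O(\log d)}$ (Ehrenfeucht and Haussler 1989). Vardi (2026) derives the version without advice from the subexponential hardness of learning with errors.

We use the boosting theorem of Schapire (1990). Suppose a polynomial-time algorithm returns, for every task and with probability at least $0.8$, a $\pm1$-valued hypothesis with $\langle F,g\rangle\ge1/\mathrm{poly}(d)$. Then a polynomial-time PAC learner exists. Boosting uses the weak learner only as a subroutine, so it also applies with advice.

### Choosing between two subgroups

**Definition 1 ($r$-rule model).** The population consists of $2k$ sites of equal size. Each site follows a structural causal model
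$$X=N_X,\qquad T=f_T(X,N_T),\qquad Y=f_Y(T,\mathrm{cell}(X),N_Y)$$
with independent noises. Its cells are $r$ pairwise disjoint rules and the complement of their union. The law of $X$ is arbitrary, and $1/4\le P(T=1\mid X)\le3/4$. All these ingredients are unknown and may differ between sites. We observe $m\ge6$ independent records $(X,T,Y)$ per site, so $n=2km$.

With the site as an extra feature, this is a partition-based model in the sense of Yang et al. (2025), with at most $2k(r+1)$ cells. Let $\mu_j(x,t)=E[Y\mid X=x,T=t]$ at site $j$. The pointwise effect on the probability of $Y=1$ is
$$\tau_j(x)=\tfrac12\big(\mu_j(x,1)-\mu_j(x,-1)\big).$$
A subgroup $Q$ is a set of pairs $(j,x)$ of positive probability, and its effect $A(Q)$ is the average of $\tau_j(x)$ over $Q$. A *maximum-effect subgroup* maximizes $A$ over all subgroups. Let $Q_+$ consist of the first $k$ sites and $Q_-$ of the rest.

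**Definition 2 (Gap and selector).** A model has *gap* $\Delta$ if one of $Q_+,Q_-$ is a maximum-effect subgroup and its effect exceeds that of the other by at least $\Delta$. It is *two-level with gap* $\Delta$ if $\tau_j(x)=\Delta$ throughout one half and $\tau_j(x)=0$ throughout the other. A *selector* maps the data to $\pm1$. It *solves* a class of models if, on each of them, it names the better half with probability at least $2/3$.

In the lower bounds, $k$ and $m$ are arbitrary polynomially bounded functions of $d$. A selector is *efficient* if it is a family of randomized circuits of size $\mathrm{poly}(d)$. This includes every algorithm with running time $\mathrm{poly}(n,d)$.

### From selectors to tree learners

Fix a task $(D,F)$. For $\rho\in\{0,1/2\}$ and a function $\mu(x,t)$, let $P[\rho,\mu]$ be the law of a record with
$$X\sim D,\qquad E[T\mid X]=\rho F(X),\qquad E[Y\mid X,T]=\mu(X,T).$$
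Let $U$ be uniform on $\{\pm1\}^2$. The density of $P[\rho,\mu]$ with respect to $D\otimes U$ is
$$(1+\rho tF(x))\,(1+y\mu(x,t)).\tag{1}$$

**Definition 3 (Linked laws).** The laws $P[\rho,\mu]$ and $P[\rho',\mu']$ are *linked* if $|\mu|,|\mu'|\le m^{-1/2}$ and their densities differ by $F(x)\kappa(t,y)$ for some function $\kappa$ with $|\kappa|\le1$.

A *test* is a $\pm1$-valued function $\varphi$ of $m$ records. A *random slice* of $\varphi$ is drawn as follows. Choose $i$ uniformly from $\{1,\dots,m\}$ and $(t,y)\sim U$. Independently draw records $O_l$ from $P[\rho,0]$ for $l<i$ and from $P[\rho',0]$ for $l>i$. Set
$$g(x)=\varphi\big(O_1,\dots,O_{i-1},(x,t,y),O_{i+1},\dots,O_m\big).$$
The outcomes here are fair coins, so a slice can be drawn from labeled examples $(X,F(X))$ alone. The *score* of $\varphi$ on the task is $V(\varphi)=E\langle F,g\rangle^2\in[0,1]$. It does not depend on $\mu$ or $\mu'$.

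**Lemma 1.** *If $P=P[\rho,\mu]$ and $P'=P[\rho',\mu']$ are linked, then every test satisfies*
$$|E_{P^m}\varphi-E_{P'^m}\varphi|\le2m\sqrt{V(\varphi)}.$$

*Proof.* On the probability space of the random slice, put
$$R=\prod_{l<i}\big(1+Y_l\mu(X_l,T_l)\big)\prod_{l>i}\big(1+Y_l\mu'(X_l,T_l)\big).$$
Then
$$|E_{P^m}\varphi-E_{P'^m}\varphi|\overset{(a)}{=}m\,\big|E[R\,\kappa(t,y)\langle F,g\rangle]\big|\overset{(b)}{\le}m\sqrt{E[R^2]\,V(\varphi)}\overset{(c)}{\le}2m\sqrt{V(\varphi)},$$
where:

(a) uses the identity $P^m-P'^m=\sum_iP^{i-1}\otimes(P-P')\otimes P'^{m-i}$, in which $R$ is the likelihood ratio of the records other than the $i$-th;

(b) is Cauchy–Schwarz together with $|\kappa|\le1$;

(c) holds because the $Y_l$ are independent fair signs, so $E[R^2]\le(1+1/m)^m<4$. ∎

The regressions $\mu$ and $\mu'$ may depend on the leaves of $F$, which a learner does not know. Lemma 1 shows that at amplitude $m^{-1/2}$ the learner loses only a constant factor by using coin flips instead.

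**Lemma 2.** *Fix $\rho,\rho'$ and an efficient selector, and attach to each task a possibly random linked pair $(P,P')$. For a distribution $\Pi$ on finitely many tasks, let $W$ be the law of $m$ records obtained by drawing a task from $\Pi$, drawing its pair, and sampling from $P^m$. Define $W'$ likewise from $P'^m$.*

*Suppose that, for every $\Pi$, the selector's mean output under $W^k\otimes W'^k$ exceeds its mean output under $W'^k\otimes W^k$ by at least $1/2$. Then Assumption 1 fails.*

*Proof.* Put $\gamma=1/(8km)$.

*Step 1: one test is good on average.* Fix $\Pi$, and pass from $W^k\otimes W'^k$ to $W'^k\otimes W^k$ one site at a time. One of the $2k$ steps changes the mean output by at least $1/(4k)$. By averaging, we can fix the selector's coins and the records of all other sites so that the resulting test $\varphi$ has $|E_W\varphi-E_{W'}\varphi|\ge1/(4k)$. Lemma 1 and Jensen's inequality give
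$$E_\Pi V(\varphi)\ge\gamma^2.\tag{2}$$

*Step 2: slices generalize.* Every slice of such a test is the selector with its coins and all inputs but one feature vector fixed. There are at most $2^B$ functions of this form, where $B=\mathrm{poly}(d)$ depends only on the selector. By Hoeffding's inequality, we can choose $N=O(B/\gamma^2)$ with the following property. With probability at least $0.9$ over $N$ examples, every one of these functions has empirical correlation with $F$ within $\gamma/4$ of its true correlation.

*Step 3: a short list of tests covers all samples.* For each sequence of $N$ labeled points that is consistent with a tree with at most $d$ leaves, form a task from its empirical distribution and one such tree. This gives at most $2^{(d+1)N}$ tasks. Say that a test *covers* a task if its score there is at least $\gamma^2/2$.

Apply Step 1 with $\Pi$ uniform on the tasks not yet covered. Since scores lie in $[0,1]$, Eq. (2) shows that the new test covers at least a fraction $\gamma^2/2$ of them. Hence a list of $O(dN/\gamma^2)$ tests covers them all. This list has polynomial size and depends only on $d$. It is the learner's advice.

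*Step 4: the weak learner.* Draw $N$ examples. For each test on the list, draw $O(\gamma^{-2})$ slices using the empirical distribution. Among these slices and their negations, return the one with the largest empirical correlation with the labels.

Some test covers the empirical task. Each of its slices has squared empirical correlation at least $\gamma^2/4$ with probability at least $\gamma^2/4$. With enough slices, the output therefore has empirical correlation at least $\gamma/2$ with probability at least $0.9$. By Step 2, its true correlation is at least $\gamma/4$ with probability at least $0.8$. Boosting completes the proof. ∎

### The supervised rate as a barrier

Our first application compares a confounded site with no effect to a randomized site where the treatment harms the individuals who satisfy one rule.

**Theorem 1.** *Under Assumption 1, no efficient selector solves the $1$-rule models with gap*
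$$\Delta=\frac1{4d\sqrt m}.$$

*Proof.* Let $\delta=1/(2\sqrt m)$. Given a task, choose a leaf $h$ with $D(h)\ge1/d$, and let $s\in\{\pm1\}$ be its label. Put
$$P=P[\tfrac12,\,-s\delta h],\qquad P'=P[0,\,-s\delta h-\tfrac\delta2th].$$
Both are legal sites with one rule, and both regressions are bounded by $m^{-1/2}$. Since $Fh=sh$, Eq. (1) gives the densities
$$1+\tfrac12tF-s\delta yh-\tfrac\delta2tyh\qquad\text{and}\qquad1-s\delta yh-\tfrac\delta2tyh.$$
They differ by $tF/2$, so the pair is linked.

Under $P$ the effect is zero everywhere. Under $P'$ it is $-\delta h/2\le0$, with average at most $-\Delta$. Conditionally on the tasks, $W^k\otimes W'^k$ therefore describes a model with gap $\Delta$ in favor of $Q_+$. Likewise $W'^k\otimes W^k$ describes one in favor of $Q_-$. A successful selector has mean output at least $1/3$ in the first case and at most $-1/3$ in the second, so Lemma 2 applies. ∎

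### Homogeneous effects on both halves

In Theorem 1 the effect varies within the losing half. One might hope that constant effects remove the difficulty, since a selector could then estimate them wherever confounding is easiest to handle. To address this case, we first show that a sparse vector can imitate a small shift of all coordinates of another sparse vector.

**Lemma 3.** *There is $c_r\in(0,1)$ such that the following holds for all $d\ge r$, with $c=c_r/d$. There exist $z,z'\in[-1,1]^d$, each with at most $r$ nonzero coordinates, such that $u=z+(c,\dots,c)$ lies in $[-1,1]^d$ and every symmetric polynomial of degree at most $r$ takes the same value at $u$ and at $z'$.*

*Proof.* Set $u_i=i/(2r)$ for $i\le r$ and $u_i=c$ for $i>r$, and let $z=u-(c,\dots,c)$. Write $e_j$ for the elementary symmetric polynomials, with $e_0=1$. For $j\le r$,
$$0\le e_j(u)-e_j(u_1,\dots,u_r)\le\sum_{l=1}^j(cd)^l\,e_{j-l}(u_1,\dots,u_r)\le2^rc_r.$$
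Thus, as $c_r\to0$, the coefficients of
$$\sum_{j=0}^r(-1)^je_j(u)\,\xi^{r-j}$$
converge to those of $\prod_{i\le r}(\xi-i/(2r))$, uniformly in $d$. The limit changes sign $r$ times in $(0,1)$. For small enough $c_r$, the displayed polynomial therefore has $r$ real roots in $(0,1)$. Take these as the nonzero coordinates of $z'$.

Then $e_j(z')=e_j(u)$ for $j\le r$. Every symmetric polynomial of degree at most $r$ is a polynomial in $e_1,\dots,e_r$, which proves the claim. ∎

**Theorem 2.** *Under Assumption 1, no efficient selector solves the two-level $r$-rule models with gap*
$$\Delta=\frac{c_r}{40\,d\sqrt m}\;k^{-1/(2r+2)},$$
*where $c_r$ is the constant of Lemma 3.*

*Proof.* Take $c,u,z,z'$ from Lemma 3 and let $\delta=\frac1{20}m^{-1/2}k^{-1/(2r+2)}$, so that $\Delta=c\delta/2$. Given a task, list its leaves as $h_1,\dots,h_d$, adding empty rules if necessary. Draw a uniformly random permutation $\pi$ of $\{1,\dots,d\}$, and for $v\in[-1,1]^d$ define
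$$f_v(x)=\delta F(x)\sum_{i=1}^dv_{\pi(i)}h_i(x).$$
Then $|f_v|\le\delta$ and $f_u=f_z+2\Delta F$. Consider the three laws
$$P=P[\tfrac12,\,f_z+\Delta t],\qquad P'=P[\tfrac12,\,f_u],\qquad P''=P[\tfrac12,\,f_{z'}].$$
Since $F$ is constant on each leaf, $P$ and $P''$ are legal sites with $r$ rules. Their effects are identically $\Delta$ and $0$, respectively. The law $P'$ need not be legal and serves only as a bridge. For a distribution $\Pi$ on tasks, let $W,W',W''$ be the corresponding laws of $m$ records, averaged over the task and $\pi$.

*Step 1: $P$ and $P'$ are linked.* Their regressions are bounded by $2\delta\le m^{-1/2}$. By Eq. (1) and $t^2=F^2=1$, their densities differ by
$$(1+\tfrac12tF)\,y\,\Delta\,(t-2F)=-\tfrac32\Delta\,yF,$$
and $\frac32\Delta\le1$.

*Step 2: $W'$ and $W''$ are statistically close.* Condition on the task and on $(X_l,T_l)_{l\le m}$. These have the same law in both cases and are independent of $\pi$. With respect to the uniform law on $\{\pm1\}^m$, the outcome vector has densities
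$$p(y)=E_\pi\prod_l\big(1+y_lf_u(X_l)\big),\qquad q(y)=E_\pi\prod_l\big(1+y_lf_{z'}(X_l)\big).$$
For $S\subseteq\{1,\dots,m\}$, the function $v\mapsto E_\pi\prod_{l\in S}f_v(X_l)$ is a symmetric polynomial of degree $|S|$. By Lemma 3, the coefficient of $\prod_{l\in S}y_l$ in $q-p$ vanishes when $|S|\le r$. Otherwise its absolute value is at most $2\delta^{|S|}$.

The $(2,4)$-hypercontractive inequality states that $\|G\|_4^2\le\sum_S3^{|S|}\widehat G(S)^2$ for every $G:\{\pm1\}^m\to\mathbb R$ (O'Donnell 2014, Chapter 9). Since $3m\delta^2\le1$ and $r\ge1$, it gives
$$\|q-p\|_4^2\le4\sum_{j>r}\frac{(3m\delta^2)^j}{j!}\le4(3m\delta^2)^{r+1}.\tag{3}$$
Next, let $\bar f_l=E_\pi f_u(X_l)$. Jensen's inequality and the bound $\log(1+a)\ge a-a^2$ for $|a|\le1/2$ give $p(y)\ge\exp(\sum_ly_l\bar f_l-m\delta^2)$. Hence
$$E_y[p^{-2}]\le e^{2m\delta^2}\prod_l\cosh(2\bar f_l)\le e^{4m\delta^2}\le4.\tag{4}$$
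It follows that
$$\mathrm{KL}(q\|p)\overset{(a)}{\le}E_y\frac{(q-p)^2}{p}\overset{(b)}{\le}8(3m\delta^2)^{r+1}\overset{(c)}{\le}\frac1{2000k},$$
where:

(a) bounds the Kullback–Leibler divergence by the $\chi^2$ divergence;

(b) is Cauchy–Schwarz with Eqs. (3) and (4);

(c) uses $3m\delta^2=\frac3{400}k^{-1/(r+1)}$ and $r\ge1$.

Removing the conditioning by convexity gives $\mathrm{KL}(W''\|W')\le1/(2000k)$. By Pinsker's inequality, the total variation distance between $W''^k$ and $W'^k$ is less than $1/50$.

*Step 3: conclusion.* A successful selector has mean output at least $1/3$ under $W^k\otimes W''^k$ and at most $-1/3$ under $W''^k\otimes W^k$. By Step 2, replacing $W''$ with $W'$ moves each mean by at most $2/50$. The two means then still differ by more than $1/2$. By Step 1, Lemma 2 applies and contradicts Assumption 1. ∎

**Comments.** Theorem 2 has three further consequences.

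First, it covers methods that output arbitrary subgroups. In a two-level model, $A(Q)/\Delta$ is the fraction of $Q$ that lies in the better half. Suppose a method returns, with probability $0.9$, an efficiently decidable $Q$ with $A(Q)\ge2\Delta/3$ and $P(Q)\ge100/n$. Count the members of $Q$ in each half among $m$ further records per site. By Chebyshev's inequality, the larger count identifies the better half with probability at least $0.9$. Theorem 2 therefore applies with $2m$ in place of $m$.

Second, it covers estimation. An estimator of an effect common to $k$ sites, with error below $\Delta/2$ with probability at least $2/3$, becomes a selector when applied to $Q_+$.

Third, all regressions in the proof are bounded by $m^{-1/2}$, so the zero function already estimates them to that accuracy. The hardness thus persists if the selector is promised a regression estimate with uniform error at most $m^{-1/2}$. The same is true of Theorem 1.

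## Learning the Subgroup from Data

We now give the upper bounds against which the theorems should be read. Their proofs are in Appendix I. The first method is purely supervised: it regresses $Y$ on $X$ in each arm of each site, and never models the treatment.

**Proposition 1 (Supervised selection).** *An algorithm with running time $(dm)^{O(r^2)}$ per site returns regressions $\hat\mu_j$ satisfying, for a fresh $X$ from site $j$ and $t=\pm1$,*
$$E\,|\hat\mu_j(X,t)-\mu_j(X,t)|\le C_r\,d\sqrt{\log(dm)/m}.$$
*After enlarging $C_r$, comparing the plug-in effects of the two halves solves all $r$-rule models with gap $\Delta\ge C_r\,d\sqrt{\log(dm)/m}$.*

The second method balances residuals over all possible cells, by exhaustive search. It adapts the technique of Athey, Imbens, and Wager (2018), Hirshberg and Wager (2021), and Gu et al. (2026) to our model.

**Proposition 2 (Exhaustive causal adjustment).** *Without a limit on running time, there is a selector that solves all $r$-rule models with gap*
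$$\Delta\ge C_r\Big(\frac1{\sqrt{km}}+\frac{d+\log m}{m}\Big).$$

### What causal adjustment can gain

The table collects the four results, omitting constants, logarithms and factors of $d$. In the last column $k=m=d^C$, and the omitted factors are $n^{O(1/C)}$.

| Method | Status of the gap | Gap | When $k=m$ |
|---|---|---|---|
| Exhaustive adjustment (Proposition 2) | sufficient | $n^{-1/2}+k/n$ | $n^{-1/2}$ |
| Efficient supervised plug-in (Proposition 1) | sufficient | $\sqrt{k/n}$ | $n^{-1/4}$ |
| Any efficient selector (Theorem 1) | necessary | $\sqrt{k/n}$ | $n^{-1/4}$ |
| Any efficient selector, two-level models (Theorem 2) | necessary | $\sqrt{k/n}\;k^{-1/(2r+2)}$ | $n^{-1/4-1/(4r+4)}$ |

When $k=m$, the observational data thus contain enough information to select the subgroup at essentially the rate of a randomized trial. Under Assumption 1, efficient methods attain only half of that exponent, and supervised learning already does so. For two-level models a polynomial gap remains for every $r\ge1$, and the lower bound approaches the supervised exponent as $r$ grows.

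## Conclusion and Discussion

We asked whether a simple maximum-effect subgroup can be found from a weaker signal than the supervised approach needs. With unlimited computation it can, so the reduction of Yang et al. (2025) does not give the best statistical guarantee. In polynomial time, assuming decision trees are hard to learn, no causal heuristic improves the worst-case exponent in our model.

The lower bounds are conditional on Assumption 1. They use propensities that are hard to learn, and they do not apply to randomized trials. Theorem 1 and Proposition 1 differ by a factor of order $d^2\sqrt{\log(dm)}$, and the learner of Proposition 1 is not CART. For two-level models with fixed $r$, we have not determined whether any part of the factor $k^{1/(2r+2)}$ can be gained efficiently.

## Appendix I: Additional Proofs

In both proofs we estimate the average effect $\theta=E[\tau(X)]$ of each site, average these estimates within each half, and select the larger average. By Markov's inequality, it suffices that each of the two averages has expected absolute error at most $\Delta/6$. We drop the site index and let $\Gamma=\{i/m:-m\le i\le m\}$.

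**Proof of Proposition 1.** We generate candidates by the literal tests used to learn conjunctions under noise (Kearns 1998), and choose among them by minimum distance (Yatracos 1985). Split the records into three blocks of size $\lfloor m/3\rfloor$. Fix an arm $t$, put $\nu(B)=P(X\in B,T=t)$, and let $\|\cdot\|$ be the $L^1(\nu)$ norm. Write
$$\mu(\cdot,t)=a_0+\sum_ib_ih_i,\qquad b_i=a_i-a_0,$$
with at most $r$ nonempty disjoint rules $h_i$. Any two of these rules contain a pair of opposite literals. Keeping one such pair for every two rules gives pairwise disjoint rules $g_i\supseteq h_i$, each with fewer than $r$ literals.

*Candidates.* For a rule $g$ with at most $r$ literals and $a\in\Gamma$, let $\hat M(g,a)$ be the average of $\mathbf 1\{T=t\}g(X)(Y-a)$ over the first block. Let $\lambda=C_r\sqrt{\log(dm)/m}\ge1/m$. By Hoeffding's inequality, all these averages are within $\lambda$ of their means with probability at least $1-1/m$.

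Enumerate all tuples of at most $r$ disjoint rules $g_i$ with fewer than $r$ literals each, together with values $\tilde a_0,\tilde a_i\in\Gamma$. For each tuple, let $\hat h_i$ be the conjunction of $g_i$ with all literals $\ell$ such that
$$|\hat M(g_i\wedge\neg\ell,\tilde a_0)|\le2\lambda.$$
The corresponding candidate equals $\tilde a_i$ on $\hat h_i$ and $\tilde a_0$ elsewhere. There are $(dm)^{O(r^2)}$ candidates.

Consider the candidate $f^*$ built from the correct $g_i$ and from values within $1/m$ of the true ones. On $g_i$ the regression is $a_0+b_ih_i$, so
$$|\hat M(g_i\wedge\neg\ell,\tilde a_0)-b_i\,\nu(h_i\wedge\neg\ell)|\le2\lambda.$$
Every literal of $h_i$ is therefore kept, which gives $\hat h_i\subseteq h_i$. Every kept literal satisfies $|b_i|\,\nu(h_i\wedge\neg\ell)\le4\lambda$. Summing over at most $2d$ literals and $r$ rules yields
$$\|f^*-\mu(\cdot,t)\|\le8rd\lambda+1/m.$$

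*Choice of a candidate.* Let $\mathcal S$ consist of the functions $\mathrm{sign}(f'-f'')$ for all pairs of candidates, and define
$$J(f)=\max_{s\in\mathcal S}\big|E[\mathbf 1\{T=t\}(Y-f(X))s(X)]\big|\le\|f-\mu(\cdot,t)\|.$$
Let $\hat\mu(\cdot,t)$ be the candidate that minimizes the empirical version of $J$ on the second block. For $C_r$ large enough, that version is uniformly within $\lambda$ of $J$ with probability at least $1-1/m$. In this event,
$$\|\hat\mu(\cdot,t)-f^*\|\le J(\hat\mu(\cdot,t))+J(f^*)\le2J(f^*)+2\lambda.$$
The two failure events contribute at most $4/m$ to the expected error, so $E\|\hat\mu(\cdot,t)-\mu(\cdot,t)\|=O(rd\lambda)$. Since $P(X\in B)\le4\nu(B)$, the first claim follows.

Finally, average $\frac12(\hat\mu(X,1)-\hat\mu(X,-1))$ over the third block. This estimates $\theta$ with expected absolute error $O(rd\lambda+m^{-1/2})$, which proves the second claim. ∎

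**Proof of Proposition 2.** Split the records into two blocks of size $m'=\lfloor m/2\rfloor$. On the first block, fit $\hat\mu$ by least squares over the finite class $\mathcal G$ of $r$-rule regressions $g(x,t)$ with values in $\Gamma$. For responses and functions bounded by one, least squares over a finite class satisfies
$$E\|\hat\mu-\mu\|_2^2\le2\min_{g\in\mathcal G}\|g-\mu\|_2^2+C\,\frac{1+\log|\mathcal G|}{m'}$$
with an absolute constant $C$ (Györfi et al. 2002, Theorem 7.1). Here the norm is taken under the law of $(X,T)$. Since $|\mathcal G|\le4^{dr}(2m+1)^{2r+2}$, we obtain
$$E\|\hat\mu-\mu\|_2^2\le C_r(d+\log m)/m.\tag{5}$$

*Weights.* Let $\mathcal B$ consist of all intersections of two sets that can occur as cells, so $\log|\mathcal B|\le C_rd$. On the second block, let $N_B$ count the records with $X_i\in B$. For $w\in[-2,2]^{m'}$, define
$$I(B,t)=\sum_{i:X_i\in B}\Big(\frac t2-w_i\mathbf 1\{T_i=t\}\Big),\qquad M(w)=\max_{t,\;B\in\mathcal B:N_B>0}\frac{|I(B,t)|}{\sqrt{N_B}}.$$
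Choose $w$ to minimize $M$. This choice does not involve the outcomes.

Write $p_t(x)=P(T=t\mid X=x)$. The weights $w_i^*=T_i/(2p_{T_i}(X_i))$ are feasible. For these weights, given the features, the summands of $I(B,t)$ are independent, centered, and lie in intervals of length at most $2$. Hoeffding's inequality and a union bound give
$$E[M(w)^2\mid\text{features and first block}]\le E[M(w^*)^2\mid\text{features}]\le C_rd.\tag{6}$$

*Estimator.* Put $\hat\tau(x)=\frac12(\hat\mu(x,1)-\hat\mu(x,-1))$ and
$$\hat\theta=\frac1{m'}\sum_i\Big(\hat\tau(X_i)+w_i\big(Y_i-\hat\mu(X_i,T_i)\big)\Big).$$
The function $\hat\mu(\cdot,t)-\mu(\cdot,t)$ takes a constant value $\beta_{B,t}$ on each of at most $(r+1)^2$ sets $B\in\mathcal B$ that partition the cube. Hence $\hat\theta-\theta=Z+L$, where
$$Z=\frac1{m'}\sum_i\Big(\tau(X_i)-\theta+w_i\big(Y_i-\mu(X_i,T_i)\big)\Big),\qquad L=\frac1{m'}\sum_{B,t}\beta_{B,t}I(B,t).$$
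The weights do not depend on the outcomes, so $E[Z]=0$ and $E[Z^2]\le5/m'$. By Cauchy–Schwarz,
$$L^2\le\frac{2(r+1)^2M(w)^2}{m'^2}\sum_{B,t}\beta_{B,t}^2N_B.$$
The last sum is a function of the features and the first block. Its expectation is at most $4m'E\|\hat\mu-\mu\|_2^2$, because $p_t\ge1/4$. Eqs. (5) and (6) therefore give $E|L|\le C_r(d+\log m)/m$.

The terms $Z$ from different sites are independent and centered. The average over $k$ sites thus has expected absolute error at most
$$\sqrt{\frac5{km'}}+C_r\,\frac{d+\log m}{m},$$
which completes the proof. ∎
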